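# On the Minimax Estimation Performance of Heteroscedastic Probabilistic PCA under Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jiang, Liu and So bounded the estimation error of the generalized power method (GPM) for heteroscedastic probabilistic PCA, and observed numerically that GPM also works under uniform noise. We determine how far its accuracy can be improved in that setting. Fix the rank $K\ge2$ and distinct signal strengths. Suppose that $n$ samples in $\mathbb R^d$ have independent uniform noise entries with known, bounded variances $v_1,\dots,v_n$, and that at least $\log^3n$ samples share the smallest variance. We prove that the minimax mean squared error of the principal components has order
$$\min\Big\{1,\ \frac{d}{(\sum_i v_i^{-1/2})^2}+\frac1n\Big\}.$$
If the variances are also bounded away from zero, this is $\min\{1,\,d/n^2+1/n\}$. Consistent estimation is then possible exactly when $n/\sqrt d\to\infty$, and the rate does not depend on the dimension once $n\ge d$. For such variances and $n\ge d$, the error floor of GPM is at least of order $d/n$, for every initialization and every step size in the range that those authors analyze. The optimal rate is attained, without incoherence assumptions, by a polynomial-time method that rounds each entry of the data around a leave-one-out prediction.

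## 1 Introduction

Heteroscedastic probabilistic PCA (HPPCA) describes samples that share a low-dimensional signal but have different noise levels [2]. With known variances and signal strengths, its Gaussian likelihood is a sum of different quadratic forms on the Stiefel manifold. Wang, Jiang, Liu and So [1] proved that the generalized power method (GPM), suitably initialized and with a small enough sampling error, approaches the ground truth geometrically until it reaches an error floor. They also ran GPM with noise uniform on $[-\sqrt{3v},\sqrt{3v}]$, saw similar behavior, and proposed extending their theory to sub-Gaussian noise.

The noise in that experiment is of interest in its own right. It is exactly the error of a uniform quantizer with subtractive dither [11], so the model describes sensors that quantize a common kind of signal at different resolutions.

**Related works.** For the Gaussian likelihood, Gilman, Burer and Balzano [3] gave a semidefinite relaxation and an optimality certificate. Wang, Chen, Jiang and Balzano [4] recently proved that the landscape is benign once $n$ exceeds $d$ by logarithmic factors, the other parameters being fixed. Optimal sample weights for PCA were found in [5]. All of these methods use the data through weighted sample covariance matrices. Under Gaussian noise of constant variance, the minimax squared error has order $\min\{1,d/n\}$; see, e.g., [6].

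Under non-Gaussian noise, PCA can be improved by first transforming each entry. The results of Perry, Wein, Bandeira and Moitra [7] and of Montanari, Ruan and Yan [8] are the closest to ours. They assume a smooth noise density and a delocalized signal, and they gain a constant factor determined by the Fisher information. The uniform density has jumps and is not covered.

In linear regression with a known design, these jumps permit a squared error of order $n^{-2}$ in fixed dimension [9, 10]. In PCA, however, the design consists of unobserved latent variables. We know of no earlier minimax rate for this case, which leads to the following question.

> Under uniform noise, how accurately can the ground truth be estimated, and how far is GPM from that accuracy?

**Our contributions.** We fix $K\ge2$ and distinct signal strengths, and assume that the variances are known and bounded above.

First, we find the minimax rate up to constants, provided that no single sample dominates $\sum_iv_i^{-1/2}$ in the sense of condition (B) below (Theorem 9). For variances bounded away from zero, the rate is $\min\{1,d/n^2+1/n\}$, both for the individual components and for their span. A polynomial-time algorithm attains it (Theorem 6).

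Second, we prove a lower bound for GPM at every ground truth (Theorem 8). For variances bounded away from zero, $n\ge d$ and the step sizes of [1], one of any two consecutive iterates has mean squared error at least of order $d/n$. The same bound holds for every critical point of the Gaussian likelihood. In this regime, any extension of the guarantee in [1] to uniform noise therefore misses the optimal rate by a factor at least of order $d$.

The main step is to build, from one sample and an approximate subspace, an unbiased estimate of that sample's signal. Its variance, *summed over all $d$ coordinates*, is bounded when the subspace is accurate.

Several ingredients are borrowed. Unbiased rounding is a classical fact about dithering [11]. Counting leave-one-out errors through a few decisive constraints comes from scenario optimization and stable sample compression [12, 13], and deleting disjoint infeasible subsystems is the usual packing argument for hitting sets. Power iterations with fresh batches appear in [14]. The minimax lower bounds use the methods of Le Cam and Assouad [17].

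## 2 Preliminaries and Unbiased Rounding

### 2.1 HPPCA with uniform noise

We index samples rather than groups, so the number of noise levels is unrestricted. We observe
$$y_i=\theta_i+\eta_i\in\mathbb R^d,\qquad \theta_i=Q\Theta z_i,\qquad \eta_i=\sigma_iu_i,\qquad i\in[n]. \tag{2.1}$$
Here $d>K$, and the ground truth $Q=[q_1,\dots,q_K]$ lies in $\mathrm{St}(d,K)=\{X\in\mathbb R^{d\times K}:X^\top X=I\}$. The matrix $\Theta$ equals $\mathrm{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K})$, with $\lambda_1>\dots>\lambda_K>0$. The vectors $z_i\sim\mathcal N(0,I_K)$ and $u_i\sim\mathrm{Unif}[-1,1]^d$ are all independent.

The half-widths $0<\sigma_1\le\dots\le\sigma_n$ are known, and the variances satisfy $v_i=\sigma_i^2/3\le\bar v$. **These assumptions hold throughout. Positive constants $c,C,c_0,C_0,\dots$ depend only on $K,\lambda_1,\dots,\lambda_K$ and $\bar v$**, unless stated otherwise. Put
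$$S_1=\sum_i\sigma_i^{-1},\qquad S_2=\sum_i\sigma_i^{-2}.$$
Both sums are at least $cn$. Our upper bound uses the balance condition
$$\sigma_1^{-1}\log^3n\le S_1. \tag{B}$$
It holds, for example, if the cleanest group has at least $\log^3n$ samples.

We use the distance of [1] and the subspace distance:
$$d_F(X,Q)=\min_{s\in\{\pm1\}^K}\|X-Q\,\mathrm{diag}(s)\|_F,$$
$$d_S(X,Q)=\|(I-XX^\top)Q\|_F=\tfrac1{\sqrt2}\|XX^\top-QQ^\top\|_F.$$
Both satisfy the triangle inequality, and $d_S^2\le d_F^2\le2K$. We write $\|\cdot\|$ for the Euclidean or operator norm and $s_K(\cdot)$ for the $K$th singular value. The norm of row $j$ of $Q$ is denoted by $\kappa_j$, so that $\kappa_j\le1$ and $\sum_j\kappa_j^2=K$.

To describe GPM, set
$$A_k=\frac1n\sum_i\frac{\lambda_k\,y_iy_i^\top}{v_i(\lambda_k+v_i)},\qquad a_k=\frac1n\sum_i\frac{\lambda_k}{v_i(\lambda_k+v_i)},\qquad \gamma_k=\frac1n\sum_i\frac{\lambda_k}{\lambda_k+v_i},$$
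and $M_k=A_k-\gamma_kI$. The problem and the iteration studied in [1] are
$$\max_{X\in\mathrm{St}(d,K)}\ \sum_kx_k^\top M_kx_k, \tag{2.2}$$
$$X^{t+1}\in\mathcal P_{\rm St}\big(\alpha X^t+[M_1x_1^t,\dots,M_Kx_K^t]\big), \tag{GPM}$$
where $\mathcal P_{\rm St}$ is the projection onto $\mathrm{St}(d,K)$. The guarantee in [1] requires $0<\alpha<\lambda_Ka_K$.

### 2.2 Unbiased rounding

Given a half-width $\sigma$ and a guess $p\in\mathbb R$, let $R(y;p)$ be the point of the lattice $p+2\sigma\mathbb Z$ nearest to $y$. Ties have probability zero. The rounded value is unbiased for every guess, and a good guess makes its variance small.

**Lemma 1 (Unbiased rounding).** *Let $\theta,p\in\mathbb R$, and let $y$ be uniform on $[\theta-\sigma,\theta+\sigma]$. Then $y-R(y;p)$ is uniform on $[-\sigma,\sigma]$. Moreover, $\mathbb ER(y;p)=\theta$, $|R(y;p)-\theta|\le2\sigma$, and*
$$\operatorname{Var}R(y;p)\le4\sigma^2\,\mathbb P(|y-p|>\sigma)\le2\sigma|\theta-p|. \tag{2.3}$$

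*Proof.* The variable $y$ is uniform over one full period of the lattice. This gives the first claim, and hence the mean and the bound $2\sigma$.

Next, $\mathbb P(|y-p|>\sigma)=\min\{1,|\theta-p|/(2\sigma)\}$, which gives the second inequality in (2.3). If this probability is one, the first inequality is immediate. Otherwise $R(y;p)$ equals either $p$ or one adjacent lattice point, the latter with probability $\pi=\mathbb P(|y-p|>\sigma)$. Its variance is then $4\sigma^2\pi(1-\pi)$. ∎

We need two more standard tools. For independent centered random vectors $\xi_i$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le\sum_i\mathbb E\|\xi_i\|^4+3\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^2. \tag{2.4}$$

**Fact 2 ([15, Theorem 4.6.1]).** *Let $U=[u_1,\dots,u_n]$ and $s\ge0$. With probability at least $1-2e^{-s^2}$, every unit vector $b\in\mathbb R^n$ satisfies*
$$\big|\,\|Ub\|-\sqrt{d/3}\,\big|\le C(\sqrt n+s).$$
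*In particular, $\mathbb E\|U\|^2\le C(d+n)$.*

## 3 Rounded Power Method

To apply Lemma 1 to coordinate $j$ of a sample, we need a guess that does not use that coordinate. We obtain one by fitting the current subspace to the other coordinates.

**Leave-one-out prediction.** Fix $X\in\mathrm{St}(d,K)$ and one sample $y$ with half-width $\sigma$. When a single sample is under discussion, $y_j$ denotes its $j$th coordinate. Define the slabs
$$\mathcal C_j=\{\zeta\in\mathbb R^K:|y_j-(X\zeta)_j|\le\sigma\},\qquad j\in[d].$$
Call $J\subseteq[d]$ *feasible* if $\bigcap_{j\in J}\mathcal C_j\ne\emptyset$. The procedure $\mathrm{Fit}(J)$ has two steps.

1. While $J$ is infeasible, delete from $J$ the infeasible subset $D\subseteq J$ that minimizes $\sum_{j\in D}2^j$.
2. Return the point of least norm in the intersection of the remaining slabs.

To find $D$, start from $J$, scan the indices in decreasing order, and drop an index whenever the set stays infeasible. This takes $|J|$ linear feasibility tests.

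Now define
$$p_j=\big(X\,\mathrm{Fit}([d]\setminus\{j\})\big)_j,\qquad \tilde y_j=R(y_j;p_j),\qquad r_j=R(y_j;0).$$
The prediction $p_j$ does not depend on $y_j$. In place of $yy^\top$ we use the nonsymmetric matrix $H=H(y,X)$ given by
$$H_{jk}=\tilde y_j\,r_k\quad(j\ne k),\qquad H_{jj}=y_j^2-(y_j-r_j)^2. \tag{3.1}$$

**Sample splitting.** Let $m=\lfloor n/4\rfloor$ and $\tau=\lceil\log_2\log_2n\rceil$. Divide the $2m$ noisiest samples into sets $\mathcal I$ and $\mathcal J$ of size $m$. The other samples contribute at least $S_1/2$ to $S_1$. From them, greedily fill disjoint batches $B_1,\dots,B_\tau$ until
$$\mu_t:=\sum_{i\in B_t}\sigma_i^{-1}\ge2^{t-\tau}S_1/8. \tag{3.2}$$
The batches use a total of at most $S_1/4+\tau\sigma_1^{-1}$. Under (B), they therefore exist once $n$ exceeds a constant $n_0\ge4K$. For $n\le n_0$, the algorithm returns an arbitrary point.

> **Algorithm 1 (Rounded power method).**
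>
> 1. Round each sample $y_i$, $i\in\mathcal I$, entrywise with guess $0$. Let $W\in\mathbb R^{d\times m}$ have these vectors, divided by $\sqrt m$, as its columns.
> 2. Choose any fixed $X^0\in\mathrm{St}(d,K)$.
> 3. For $t=1,\dots,\tau$, let $X^t$ consist of the top $K$ left singular vectors of
> $$\hat G_t=\sum_{i\in B_t}\omega_i\,H(y_i,X^{t-1})\,W,\qquad \omega_i=\frac1{\sigma_i\mu_t}.$$
> 4. Put $\Pi=X^\tau(X^\tau)^\top$ and $\hat\Sigma=\frac1m\sum_{i\in\mathcal J}(y_iy_i^\top-v_iI)$. Return the ordered top $K$ eigenvectors $\hat Q$ of $\Pi\hat\Sigma\Pi$.

Each round applies an estimated signal covariance to the same sketch $W$. The previous iterate serves only to reduce the variance of this estimate.

Besides matrix products and spectral decompositions, the algorithm solves $O(nd^3)$ linear feasibility problems and at most $nd$ least-norm problems, each in $K$ variables. It does not use the signal strengths.

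## 4 Theoretical Analysis and Main Results

Section 4.1 shows that few leave-one-out predictions fail and that the sketch is well conditioned. Section 4.2 turns these facts into a recursion for the subspace error $e_t$, roughly
$$e_t^2\lesssim\frac{1+\sqrt d\,e_{t-1}}{\mu_t},$$
which yields the upper bound. Section 4.3 proves lower bounds for all estimators and for GPM. Section 4.4 combines them.

### 4.1 Basic properties of the predictions and the sketch

**Lemma 3 (Leave-one-out error count).** *For every $y$, $X$ and $\zeta\in\mathbb R^K$,*
$$\#\{j:|y_j-p_j|>\sigma\}\le K+(K+1)\,\#\{j:\zeta\notin\mathcal C_j\}.$$

*Proof.* Run Fit on $[d]$. Let $D_1,\dots,D_h$ be the deleted sets, $J$ the remaining set and $\hat\zeta$ the output.

Each $D_l$ is an inclusion-minimal infeasible set, so Helly's theorem gives $|D_l|\le K+1$. The sets $D_l$ are disjoint, and each contains an index $j$ with $\zeta\notin\mathcal C_j$. Hence at most $(K+1)\#\{j:\zeta\notin\mathcal C_j\}$ indices are deleted.

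By the optimality conditions, $-\hat\zeta$ is a nonnegative combination of outward normals of active constraints. By Carathéodory's theorem, at most $K$ of these are needed. Let $J_0\subseteq J$ index the corresponding slabs.

Take $j\in J\setminus J_0$ and run Fit on $[d]\setminus\{j\}$. By induction on $l$, the set $D_l$ is still available at step $l$ and is still the minimizer. So this run deletes $D_1,\dots,D_h$ and stops at $J\setminus\{j\}$. That set contains $J_0$, so $\hat\zeta$ still satisfies the optimality conditions and is again the output. Thus $p_j=(X\hat\zeta)_j$, and $|y_j-p_j|\le\sigma$ because $j\in J$.

Only deleted indices and indices in $J_0$ can therefore be counted on the left side. ∎

**Lemma 4 (Quality of the sketch).** *Let $W_j$ denote row $j$ of $W$, written as a column vector. There is a constant $C_0$ such that, with probability at least $1-C/n$,*
$$\max_j\|W_j\|\le C_0,\qquad \sum_j\kappa_j\|W_j\|^2\le C_0,\qquad \frac{\lambda_K}2I\preceq Q^\top WW^\top Q\preceq C_0I. \tag{4.1}$$

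*Proof.* Consider one sample with signal $\theta$ and rounded vector $r$, and put $\beta=1+\|\theta\|$. Since $\theta\in\operatorname{span}(Q)$, we have $|\theta_j|\le\kappa_j\beta$. Given $\theta$, the $r_j$ are independent, and Lemma 1 gives
$$|r_j|\le C\beta,\qquad \mathbb E[r_j^2\mid\theta]\le\theta_j^2+2\sigma|\theta_j|\le C\beta^2\kappa_j.$$
Because $\sum_j\kappa_j^2=K$, the sum $\sum_j\kappa_jr_j^2$ has conditional mean at most $C\beta^2$ and conditional variance at most $C\beta^4$.

Given $\theta$, the vector $Q^\top(r-\theta)$ is a sum of independent centered vectors of norms at most $2\sigma\kappa_j$. By (2.4), $\mathbb E[\|Q^\top r\|^4\mid\theta]\le C\beta^4$.

It follows that the three quantities
$$\|r\|_\infty^2,\qquad \sum_j\kappa_jr_j^2,\qquad Q^\top rr^\top Q$$
have bounded second moments. Also $\mathbb E[Q^\top rr^\top Q]\succeq\Theta^2$, since $\mathbb E[r\mid\theta]=\theta$.

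Average these quantities over the $m$ independent samples in $\mathcal I$. The first average bounds $\max_j\|W_j\|^2$. The other two equal $\sum_j\kappa_j\|W_j\|^2$ and $Q^\top WW^\top Q$. By Chebyshev's inequality, all three are within $\lambda_K/2$ of their means with probability at least $1-C/m$. ∎

### 4.2 Variance bound and estimation performance of Algorithm 1

The next bound is the central estimate. The dimension enters it only through the error of the current subspace.

**Proposition 5 (Variance bound).** *Fix $X\in\mathrm{St}(d,K)$, a matrix $W$ satisfying (4.1), and $\theta\in\operatorname{span}(Q)$. Let $y=\theta+\eta$, where $\eta$ is uniform on $[-\sigma,\sigma]^d$ and $\sigma^2\le3\bar v$. Put $\beta=1+\|\theta\|$. Then $H=H(y,X)$ satisfies $\mathbb EH=\theta\theta^\top$ and*
$$\mathbb E\|(H-\theta\theta^\top)W\|_F^2\le C\beta^3\sigma\big(1+\sqrt d\,d_S(X,Q)\big).$$

*Proof.* Conditioning on all noise coordinates except $\eta_j$ fixes $p_j$ and every $r_k$ with $k\ne j$. Lemma 1 therefore gives $\mathbb EH_{jk}=\theta_j\theta_k$ for $j\ne k$. Since $y_j-r_j$ has the same law as $\eta_j$, we also have $\mathbb EH_{jj}=\theta_j^2$.

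Define $g=W^\top r=\sum_kr_kW_k$ and $g^j=g-r_jW_j$. The vector $g^j$ is independent of $\eta_j$. By (2.3) and (4.1),
$$\mathbb E\|g^j-\mathbb Eg^j\|^2\le\mathbb E\|g-\mathbb Eg\|^2\le2\sigma\sum_k|\theta_k|\,\|W_k\|^2\le C\sigma\beta. \tag{4.2}$$
Since $\mathbb Eg=W^\top QQ^\top\theta$ and $|r_j|\le C\beta$, we also obtain
$$\mathbb E\|g\|^2\le C\beta^2,\qquad \|g-g^j\|\le C\beta. \tag{4.3}$$

Row $j$ of $(H-\theta\theta^\top)W$ is
$$(\tilde y_j-\theta_j)\,g^j+\theta_j\,(g^j-\mathbb Eg^j)+(H_{jj}-\theta_j^2)\,W_j.$$
For each of the three terms, we bound the expected squared norm summed over $j$.

*First term.* Put $b=(I-XX^\top)\theta$ and $\chi_k=\mathbf 1\{|b_k+\eta_k|>\sigma\}$. Then $\chi_k$ indicates that $X^\top\theta\notin\mathcal C_k$, and $\mathbb E\chi_k\le|b_k|/(2\sigma)$.

Apply (2.3) conditionally on all noise coordinates except $\eta_j$. Then use (4.3) and Lemma 3 with $\zeta=X^\top\theta$. This gives
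$$\begin{aligned}\sum_j\mathbb E\big[(\tilde y_j-\theta_j)^2\|g^j\|^2\big]&\le4\sigma^2\,\mathbb E\sum_j\mathbf 1\{|y_j-p_j|>\sigma\}\,\|g^j\|^2\\&\le C\sigma^2\,\mathbb E\Big[\Big(1+\sum_k\chi_k\Big)\big(\|g\|^2+\beta^2\big)\Big].\end{aligned}$$
By (4.3), $\|g\|^2+\beta^2\le C(\|g^k\|^2+\beta^2)$. The right side is independent of $\chi_k$ and has mean at most $C\beta^2$. The last display is therefore at most
$$C\beta^2\big(\sigma^2+\sigma\|b\|_1\big).$$
This has the required form, because $\sigma\le C$ and $\|b\|_1\le\sqrt d\,\|b\|\le\sqrt d\,\beta\,d_S(X,Q)$.

*Second term.* By (4.2), its contribution is at most $C\sigma\beta\|\theta\|^2\le C\sigma\beta^3$.

*Third term.* We have
$$H_{jj}-\theta_j^2=(r_j-\theta_j)(2y_j-r_j-\theta_j)+2\theta_j\eta_j,\qquad |2y_j-r_j-\theta_j|\le2\sigma.$$
Thus $\mathbb E(H_{jj}-\theta_j^2)^2\le16\sigma^3|\theta_j|+8\sigma^2\theta_j^2\le C\sigma\beta^2\kappa_j$. By (4.1), the contribution is at most $C\sigma\beta^2$. ∎

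**Theorem 6 (Estimation performance).** *Under model (2.1) and condition (B), for every $K\ge1$ and every $Q\in\mathrm{St}(d,K)$, Algorithm 1 satisfies*
$$\mathbb E\,d_F^2(\hat Q,Q)\le C\Big(\frac d{S_1^2}+\frac1n\Big).$$

*Proof.* The case $n\le n_0$ follows from $d_F^2\le2K$, so let $n>n_0$. Write
$$e_t=d_S(X^t,Q),\qquad \varepsilon_t=\mathbb Ee_t^2,\qquad \rho=d/S_1^2+1/n.$$

*Step 1: one round.* Condition on $W$ and $X^{t-1}$, which are independent of batch $B_t$, and suppose that (4.1) holds. Define
$$Z=\sum_{i\in B_t}\omega_iz_iz_i^\top,\qquad G=\sum_{i\in B_t}\omega_i\theta_i\theta_i^\top W=Q\,(\Theta Z\Theta\,Q^\top W).$$
Given the latent variables, the summands of $\hat G_t-G$ are independent and centered. We have $\sum_{i\in B_t}\omega_i^2\sigma_i=1/\mu_t$. Applying Proposition 5 and then averaging over the latent variables gives
$$\mathbb E\big[\|\hat G_t-G\|_F^2\,\big|\,W,X^{t-1}\big]\le C\,(1+\sqrt d\,e_{t-1})/\mu_t. \tag{4.4}$$

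The weights in a batch sum to one. By (B), (3.2) and $2^\tau\le2\log_2n$, each weight is at most $C/\log^2n$. Bernstein's inequality, applied to each entry of $Z$, shows that $Z\succeq I/2$ except with probability at most
$$2K^2\exp\big(-c/\max_i\omega_i\big)\le C/n.$$
When $Z\succeq I/2$, condition (4.1) gives $s_K(\Theta Z\Theta Q^\top W)\ge c$.

Let $\Pi_t=X^t(X^t)^\top$. Since $G$ has rank at most $K$, the optimality of the truncated singular value decomposition gives $\|(I-\Pi_t)\hat G_t\|_F\le\|\hat G_t-G\|_F$. Hence, when $Z\succeq I/2$,
$$c\,e_t\le\|(I-\Pi_t)G\|_F\le2\|\hat G_t-G\|_F.$$
On the exceptional events we use $e_t^2\le K$. Lemma 4, (4.4) and Jensen's inequality now yield
$$\varepsilon_t\le C\,\frac{1+\sqrt{d\,\varepsilon_{t-1}}}{\mu_t}+\frac Cn\le C\,2^{\tau-t}\big(\rho+\sqrt{\rho\,\varepsilon_{t-1}}\big). \tag{4.5}$$
The last inequality uses (3.2), $S_1\ge cn$ and $\sqrt d/S_1\le\sqrt\rho$.

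*Step 2: solving the recursion.* Put $f_t=\max\{1,\varepsilon_t/(4^{\tau-t}\rho)\}$. By (4.5), $f_t\le C_1\sqrt{f_{t-1}}$ for a constant $C_1\ge1$. Since $f_0\le Kn$ and $2^\tau\ge\log_2n$,
$$f_\tau\le C_1^2\,(Kn)^{2^{-\tau}}\le2KC_1^2.$$
Therefore $\varepsilon_\tau\le C\rho$.

*Step 3: the individual components.* Let $\Sigma=Q\Theta^2Q^\top$ and condition on $X=X^\tau$. The matrix $\hat\Sigma$ is independent of $X$ and has mean $\Sigma$. By (2.4), $\mathbb E\|X^\top y_i\|^4\le C$ for $i\in\mathcal J$. Consequently,
$$\mathbb E\|\Pi(\hat\Sigma-\Sigma)\Pi\|_F^2\le C/m.$$
Also $\|\Pi\Sigma\Pi-\Sigma\|_F\le2\lambda_1e_\tau$. Together with Step 2, these bounds give $\mathbb E\|\Pi\hat\Sigma\Pi-\Sigma\|_F^2\le C\rho$.

Set $\lambda_0=\infty$ and $\lambda_{K+1}=0$. The Davis–Kahan theorem in the form of [16] states that
$$\min_\pm\|\hat q_k\pm q_k\|\le\frac{2^{3/2}\,\|\Pi\hat\Sigma\Pi-\Sigma\|}{\min\{\lambda_{k-1}-\lambda_k,\ \lambda_k-\lambda_{k+1}\}}.$$
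Squaring, summing over $k$ and taking expectations finishes the proof. ∎

### 4.3 Lower bounds

Let $\mathcal R_F=\inf_{\hat Q}\sup_Q\mathbb E\,d_F^2(\hat Q,Q)$. The infimum is over all estimators with values in $\mathrm{St}(d,K)$, and they may use all the $\sigma_i$ and $\lambda_k$. Define $\mathcal R_S$ in the same way with $d_S$, so that $\mathcal R_S\le\mathcal R_F$. Condition (B) is not needed in this subsection.

We use the following form of the two-point method. If two data laws have total variation distance at most $1/2$, every test between them has average error probability at least $1/4$. If their parameters are at distance at least $\delta$, the minimax mean squared distance is therefore at least $\delta^2/16$.

**Proposition 7 (Lower bounds for all estimators).** *Under model (2.1):*

*(a) $\mathcal R_S\ge c\min\{1,d/S_1^2\}$.*

*(b) If $K\ge2$, then $\mathcal R_F\ge c/n$.*

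*(c) If $K\ge2$, then $\mathcal R_S\ge c/S_2$.*

*Proof.* (a) Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $\delta=\min\{(2\sqrt{\lambda_1}S_1)^{-1},(2d)^{-1/2}\}$. For signs $s_{K+1},\dots,s_d$, take
$$q_1=\sqrt{1-(d-K)\delta^2}\;\mathbf e_1+\delta\sum_{j>K}s_j\mathbf e_j,\qquad q_k=\mathbf e_k\quad(2\le k\le K).$$
For $j>K$, the entry $(QQ^\top)_{j1}$ has sign $s_j$ and magnitude at least $\delta/\sqrt2$. Let $\hat s_j$ be the sign of $(\hat Q\hat Q^\top)_{j1}$, with zero counted as positive. Then
$$d_S^2(\hat Q,Q)\ge\tfrac12\delta^2\,\#\{j>K:\hat s_j\ne s_j\}.$$

Given the latent variables, flipping $s_j$ shifts coordinate $j$ of sample $i$ by $2\delta\sqrt{\lambda_1}|z_{i1}|$ in absolute value and changes no other coordinate. The total variation distance between the two data laws is thus at most
$$\sum_i\delta\sqrt{\lambda_1}\,\mathbb E|z_{i1}|/\sigma_i\le1/2.$$
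Under uniformly random signs, each $\hat s_j$ is therefore wrong with probability at least $1/4$. Hence $\mathcal R_S\ge(d-K)\delta^2/8$. The claim follows from $d-K\ge d/(K+1)$.

(b) Rotate the first two columns of any $Q$ through an angle $\phi\in[0,1]$ in their own plane. The two matrices are at $d_F$-distance at least $\sin\phi$. The Kullback–Leibler divergence between the two laws of $(\theta_1,\dots,\theta_n)$ equals
$$\frac{n(\lambda_1-\lambda_2)^2\sin^2\phi}{2\lambda_1\lambda_2}.$$
Adding independent noise cannot increase it. Take $\phi=c/\sqrt n$, and apply Pinsker's inequality and the two-point method.

(c) We tilt the subspace along a path on which the latent variables smooth out the jumps of the noise density. Let all rows of $Q$ after the first $K+1$ vanish. Those coordinates are then pure noise, and we may work in $\mathbb R^{K+1}$.

Put $\nu=(1,\dots,1)^\top/\sqrt{K+1}$, and let $q_1,\dots,q_K$ be an orthonormal basis of $\nu^\perp$. Define
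$$Q_\phi=[\cos\phi\,q_1+\sin\phi\,\nu,\ q_2,\dots,q_K],\qquad \nu_\phi=\cos\phi\,\nu-\sin\phi\,q_1.$$
The matrix $[Q_\phi,\nu_\phi]$ is orthogonal. For $0\le\phi\le1/(4\sqrt{K+1})$, every entry of $\nu_\phi$ is at least $1/(2\sqrt{K+1})$.

For $u$ in the open cube $(-1,1)^{K+1}$, set
$$\psi_j(u)=1-u_j^2,\qquad V(u)=\frac{\psi(u)}{\nu_\phi^\top\psi(u)},\qquad b(u)=\Theta^{-1}Q_\phi^\top V(u).$$
Both $V$ and $b$ are bounded by a constant. Since $\nu_\phi^\top V=1$, we have $\nu_\phi=V-Q_\phi\Theta b$. With the other coordinates fixed in $(-1,1)$, the function $V_j$ is smooth in $u_j\in[-1,1]$ and vanishes at both endpoints. Moreover,
$$|\partial_jV_j(u)|\le\frac2{\nu_\phi^\top\psi(u)}\le\frac C{\sum_k(1-|u_k|)}.$$
The right side is square integrable on the cube because $K+1\ge3$.

A sample $y=Q_\phi\Theta z+\sigma u$ satisfies $\partial_\phi y=\sqrt{\lambda_1}z_1\nu_\phi$. For a smooth, compactly supported function $h$, integration by parts in $u$ and in $z$ gives
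$$\partial_\phi\mathbb Eh(y)=\sqrt{\lambda_1}\,\mathbb E\big[z_1\big(\sigma^{-1}V^\top\nabla_u-b^\top\nabla_z\big)h(y)\big]=\mathbb E[h(y)\,\ell],$$
where
$$\ell=-\sqrt{\lambda_1}\,\big(\sigma^{-1}z_1\operatorname{div}V+z_1\,b^\top z-b_1\big).$$
Here $\mathbb E\ell=0$ and $\mathbb E\ell^2\le C/\sigma^2$.

For a function of all $n$ samples, the same identity holds with $\ell$ replaced by a sum of $n$ independent variables of this kind. Thus $|\partial_\phi\mathbb Eh|\le C\sqrt{S_2}\,\|h\|_\infty$. Smooth compactly supported functions determine total variation, so the data laws under $Q_0$ and $Q_\phi$ are at distance at most $C\phi\sqrt{S_2}$.

Take $\phi=c/\sqrt{S_2}$, which lies in the allowed range for small $c$. Since $d_S(Q_0,Q_\phi)=\sin\phi$, the two-point method proves (c). ∎

We next turn to GPM. When $n\ge K$, its PCA initialization almost surely has its columns in the span of the data. An update preserves this property whenever the projection is unique. For PCA-initialized runs, we adopt the convention that a nonunique projection is also chosen inside that span, which is always possible.

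**Theorem 8 (Lower bound for GPM).** *Consider model (2.1) with any $Q\in\mathrm{St}(d,K)$, $n\ge K$ and $0\le\alpha\le\lambda_Ka_K$.*

*(a) The iterates of PCA-initialized GPM satisfy, for every $t\ge0$,*
$$\mathbb E\big[d_F^2(X^t,Q)+d_F^2(X^{t+1},Q)\big]\ge c\min\{1,d/S_2\}.$$

*(b) If $n\ge d$, this bound holds for every initialization, including $X^0=Q$. In that case, every measurable choice $\hat X$ of a critical point of (2.2) also satisfies $\mathbb E\,d_F^2(\hat X,Q)\ge c\,d/S_2$.*

*Proof.* *Step 1: a deterministic inequality.* Put $P=I-QQ^\top$ and $N=\alpha I+M_1$. Let $\delta$ be the larger of $d_F(X^t,Q)$ and $d_F(X^{t+1},Q)$.

The columns of a matrix lie in the column span of any of its projections onto $\mathrm{St}(d,K)$. Hence $Nx_1^t\in\operatorname{span}(X^{t+1})$, which implies
$$\|PNx_1^t\|\le\|PX^{t+1}\|\,\|N\|\le\delta\|N\|.$$
The vector $x_1^t$ is within $\delta$ of $q_1$ or $-q_1$, and $PNq_1=PA_1q_1$. Therefore
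$$\|PA_1q_1\|\le2\delta\|N\|. \tag{4.6}$$
At a critical point $\hat X$ we have $M_1\hat x_1\in\operatorname{span}(\hat X)$. So (4.6) also holds with $\delta=d_F(\hat X,Q)$.

*Step 2: the two sides of (4.6).* Let $F=[\theta_i/\sigma_i]_{i\in[n]}$ and $Y=[y_i/\sigma_i]_{i\in[n]}=F+U$. We have
$$\mathbb E\|F\|_F^2\le CS_2,\qquad \|A_1\|\le3\|Y\|^2/n,\qquad \alpha+\gamma_1\le CS_2/n.$$
Fact 2 and $n\le CS_2$ now give $\mathbb E\|N\|\le C(d+S_2)/n$.

On the other side, $nPA_1q_1=\sum_i\xi_i$, where
$$\xi_i=\frac{3\lambda_1}{\sigma_i(\lambda_1+v_i)}\,(q_1^\top y_i)\,Pu_i.$$
These vectors are independent, and they are centered because $Pq_1=0$. We have $\mathbb E[(q_1^\top y_i)^2\mid u_i]\ge\lambda_1$, $\mathbb E\|Pu_i\|^2=(d-K)/3$, $\|Pu_i\|^2\le d$ and $\mathbb E(q_1^\top y_i)^4\le C$. Hence
$$\mathbb E\|\xi_i\|^2\ge c\,d/\sigma_i^2,\qquad \mathbb E\|\xi_i\|^4\le Cd^2/\sigma_i^4.$$
By (2.4) and the Paley–Zygmund inequality, $n\|PA_1q_1\|\ge c\sqrt{dS_2}$ with probability at least some constant $2c_0$. By Markov's inequality, $n\|N\|\le C(d+S_2)$ with probability at least $1-c_0$. Thus (4.6) gives
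$$\mathbb E\delta^2\ge c\,\frac{dS_2}{(d+S_2)^2}. \tag{4.7}$$
This proves (b), since $n\ge d$ implies $S_2\ge cd$. It also proves (a) when $S_2\ge c_1d$, for any fixed $c_1>0$.

*Step 3: the case $S_2<c_1d$.* We have $\mathbb E\|Y^\top q_1\|^2\le CS_2$. By Markov's inequality and Fact 2, the following bounds hold with probability at least $1/2$, simultaneously for all unit vectors $b\in\mathbb R^n$:
$$|q_1^\top Yb|\le C\sqrt{S_2},\qquad \|Yb\|\ge\|Ub\|-\|F\|_F\ge\sqrt{d/3}-C\sqrt{S_2}.$$
If $c_1$ is small, every unit vector $x$ in the span of the data then satisfies $|q_1^\top x|\le1/2$. On this event, every PCA-initialized iterate has $d_F(X^t,Q)\ge1$. ∎

### 4.4 The minimax rate

**Theorem 9 (Minimax rate).** *Consider model (2.1) with $K\ge2$.*

*(a) If (B) holds, then*
$$c\min\Big\{1,\frac d{S_1^2}+\frac1n\Big\}\le\mathcal R_F\le C\min\Big\{1,\frac d{S_1^2}+\frac1n\Big\}.$$

*(b) If all variances lie in $[\underline v,\bar v]$ with $\underline v>0$, then, for all $n\ge1$ and $d>K$,*
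$$c\min\Big\{1,\frac d{n^2}+\frac1n\Big\}\le\mathcal R_S\le\mathcal R_F\le C\min\Big\{1,\frac d{n^2}+\frac1n\Big\}.$$
*In (b), the constants may also depend on $\underline v$.*

*Proof.* Part (a) follows from Theorem 6, the bound $d_F^2\le2K$, and parts (a) and (b) of Proposition 7.

In (b), both $S_1$ and $S_2$ have order $n$. Parts (a) and (c) of Proposition 7 give the lower bound. Condition (B) holds once $n$ exceeds a constant, and then part (a) gives the upper bound. For smaller $n$, the bound $d_F^2\le2K$ suffices. ∎

We add three comments.

i) **The gap for GPM.** Suppose that the variances stay in a fixed interval $[\underline v,\bar v]$, as they do when the noise levels of the experiment in [1] are kept and $n,d$ grow. For $n\ge d$, the minimax risk has order $1/n$, while the bound of Theorem 8 has order $d/n$. Solving (2.2) to global optimality does not close this gap. For $\sqrt d\ll n\le d$, Algorithm 1 is consistent, while the error floor of PCA-initialized GPM stays bounded away from zero.

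ii) **The value of a clean sample.** The Gaussian likelihood gives a clean sample a weight of order $1/v_i$, and the lower bound for GPM involves $\sum_i1/v_i$. Under (B), the dimension-dependent part of the optimal rate involves $(\sum_i1/\sqrt{v_i})^2$ instead. Algorithm 1 attains it with weights proportional to $1/\sqrt{v_i}$.

iii) **Scope.** The upper bound holds for all $Q$, whether sparse or delocalized. It relies on the noise being exactly uniform with known half-widths. The constants have not been optimized, and we do not claim a numerical gain at the sizes simulated in [1].

## 5 Concluding Remarks

For fixed rank $K\ge2$, fixed distinct signal strengths, and known bounded variances satisfying (B), we determined the minimax rate of HPPCA under uniform noise and attained it in polynomial time. When the variances are also bounded away from zero and $n\ge d$, the error floor of GPM with the step sizes of [1] exceeds this rate by a factor at least of order $d$.

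Several questions remain. For $K=1$, Theorem 6 and Proposition 7(a) still hold, but the integral in the proof of Proposition 7(c) diverges logarithmically, and we have not shown that the term $1/n$ is necessary. We have also not determined the rate when (B) fails, or its dependence on a growing rank. Finally, it would be useful to know how the rate passes from $d/n^2+1/n$ to $d/n$ as the edges of the noise density are smoothed.

## References

[1] J. Wang, C. Jiang, H. Liu and A. M.-C. So. On the estimation performance of generalized power method for heteroscedastic probabilistic PCA. arXiv:2312.03438, 2023.

[2] D. Hong, K. Gilman, L. Balzano and J. A. Fessler. HePPCAT: Probabilistic PCA for data with heteroscedastic noise. *IEEE Trans. Signal Process.* 69, 2021.

[3] K. Gilman, S. Burer and L. Balzano. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653, 2022.

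[4] P. Wang, P. Chen, R. Jiang and L. Balzano. On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189, 2026.

[5] D. Hong, F. Yang, J. A. Fessler and L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5, 2023.

[6] T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.* 41, 2013.

[7] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2018.

[8] A. Montanari, F. Ruan and J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954, 2018.

[9] S. Rangan and V. K. Goyal. Recursive consistent estimation with bounded noise. *IEEE Trans. Inform. Theory* 47, 2001.

[10] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli* 30, 2024.

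[11] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.

[12] G. Calafiore and M. C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Math. Program.* 102, 2005.

[13] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[14] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 2015.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
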